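# Closed-Loop Risk and a Sharp Threshold for Replanning in Continuous-Time Chance-Constrained Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance constraint limits the failure probability of a plan that is followed to its end. Online controllers often solve the problem again from the measured state, with the same risk tolerance $\Delta$. We analyze the resulting closed loop for control-affine diffusions with unconstrained inputs and quadratic control cost, when each problem is solved exactly over feedback policies.

For a fixed final time, and noise that dominates the control authority, we bound the closed-loop failure probability independently of the number and timing of the replanning steps. If noise and control authority are comparable, the bound is $O(\Delta\log(1/\Delta))$. Under the matching condition of path integral control, it is the exact worst case whenever the initial multiplier is positive. In the comparable case with small $\Delta$, the failure probability tends to zero with the replanning period $h$, so all of the cost saved by accepting risk is lost. Under matching, this holds for every $\Delta\le 1/2$.

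For a receding horizon we consider smooth, time-invariant, uniformly elliptic, fully actuated systems in a smooth bounded safe set, without matching. The mean time to failure has exact order $h^{\Delta-1/2}$ for $\Delta<1/2$, $\log(1/h)$ for $\Delta=1/2$, and $1$ for $\Delta>1/2$.

**Index Terms:** Chance constraints, exit time, replanning, model predictive control, duality.

## I. Introduction

### A. Motivation

Patil, Duarte, Bisetti and Tanaka [1] use exit times to formulate continuous-time chance-constrained stochastic optimal control (SOC) without conservative approximations. They solve the problem by dual ascent and path integral sampling [2], with online use in mind. Their policy meets the risk tolerance $\Delta$ provided that the multiplier computed at the initial state is kept for the whole mission.

An online solver invites a different use. The problem can be solved again whenever a new state is measured, as in model predictive control. Modali and Tanaka [3], for instance, place the dual update inside a receding-horizon loop. Each plan then has risk at most $\Delta$, but no plan is carried out in full. What is the failure probability of the system that is actually running?

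With $N$ plans, Boole's inequality gives $N\Delta$. This bound becomes vacuous as the controller gets faster. We show that it can be replaced by a bound free of $N$, and that it predicts the wrong behavior for fast controllers.

### B. Literature Review

The time inconsistency of joint chance constraints is well known. Huang et al. [4] show that in discrete time a receding-horizon planner can spend its whole tolerance at every step. In one of their experiments, such a planner instead fails much less often than it is allowed to.

Existing guarantees modify the planner. Examples are probabilistic resolvability [5], risk budgets [4], and tolerances updated by conditioning [6], [7]. In continuous time, Huynh, Kogan and Frazzoli [8] let the tolerance evolve as a martingale, following the theory of stochastic targets [9]. For the unmodified planner, we know of no earlier bound independent of $N$ and no analysis of fast replanning.

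An agent who keeps re-optimizing is called naive, after Strotz [10]. Chen and Zhou [11] define naive mean-variance policies by letting the commitment period vanish, and we take the same limit.

Several of our tools are established. The dual function is represented by a quadratic backward equation [12], [13]. The exponential comparison in Lemma 1 is of the type used by Frei and Schweizer [14], and differentiability in a parameter is studied in [15]. The logarithmic boundary profile in the Appendix goes back to Lasry and Lions [16]; see also [17]. Those works treat infinite boundary data, whereas we need estimates uniform in a finite multiplier, together with its derivative.

### C. Contributions

The assumptions are stated in Sections II-A and IV-C.

1. Under Assumption 1, we bound the closed-loop risk of every replanning schedule by a function of the cost that the first plan saves by accepting risk. Under Assumption 2 the bound is $O(\Delta\log(1/\Delta))$, and under matching it is sharp (Theorem 1).
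2. Under Assumption 2 and for small $\Delta$, fast replanning drives the risk to zero. Under matching, the range extends to $\Delta\le1/2$ (Theorem 2). These two theorems allow degenerate noise and any open safe set.
3. Under Assumption 3, we determine the order of the mean time to failure of the receding-horizon controller for every $\Delta$ (Theorem 3). The exponent and the threshold $1/2$ do not depend on the dynamics, costs, horizon, dimension or safe set.

### Notation

We write $|y|_A^2=y^\top Ay$ and $\operatorname{logit}p=\log(p/(1-p))$. Positive constants $c,C$ may change from line to line. The relation $a\asymp b$ means $ca\le b\le Ca$.

## II. Preliminaries

### A. Controlled and Uncontrolled Processes

Consider
$$dx=f(x,t)\,dt+G(x,t)u\,dt+\Sigma(x,t)\,dw,\qquad x(0)=x_0, \tag{1}$$
with control cost $\frac12u^\top R(x,t)u$ and $R\succ0$. The coefficients are measurable, $\Sigma$ has full column rank, and the uncontrolled equation has a unique strong solution. The noise covariance and the control authority are
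$$A=\Sigma\Sigma^\top,\qquad M=GR^{-1}G^\top .$$

**Assumption 1.** There is $\lambda>0$ such that $\lambda M\preceq A$ everywhere.

**Assumption 2.** There are $\lambda>0$ and $\kappa\ge1$ such that $\lambda M\preceq A\preceq\kappa\lambda M$ everywhere.

Assumption 1 is in force throughout. The case $\kappa=1$ is the *matching condition* of [1], [2]. In lemmas and proofs we divide all costs by $\lambda$, so that $\lambda=1$. Put $v=R^{1/2}u$ and $B=\Sigma^\dagger GR^{-1/2}$. Then $Gu=\Sigma Bv$ and $BB^\top\preceq I$. Under Assumption 2, also $BB^\top\succeq I/\kappa$.

We use the weak formulation. Under $P$, let $W$ be a Wiener process with augmented filtration $(\mathcal F_t)$, and let $dx=f\,dt+\Sigma\,dW$. A progressive process $v$ is admissible if the stochastic exponential of $\int(Bv)^\top dW$ is a martingale. It then defines a measure $Q^v$ under which $w=W-\int Bv\,dt$ is a Wiener process and (1) holds.

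### B. Exit Times and Probability of Failure

Let $\mathcal X_s$ be an open safe set containing $x_0$, and let $\tau$ be the exit time from it. For a horizon $T$, the failure event is $F=\{\tau\le T\}$. The state cost is
$$S=\psi(x(T))\mathbb 1_{F^c}+\int_0^{\tau\wedge T}V(x,t)\,dt,$$
where $\psi,V\ge0$ are bounded and measurable. Controls are switched off after $\tau$.

### C. Backward Equations

Let $\|Z\|^2_{\rm BMO}=\sup_\sigma\|\mathbb E[\int_\sigma^T|Z|^2dt\mid\mathcal F_\sigma]\|_\infty$, with the supremum over stopping times. We use two known facts.

**(B1)** [12], [13]. For bounded $\mathcal F_T$-measurable $\xi$, the equation
$$dY=\tfrac12|B^\top Z|^2dt+Z^\top dW,\qquad Y_T=\xi,$$
has a solution with $Y$ continuous and bounded, and with $\|Z\|_{\rm BMO}$ bounded in terms of $\|\xi\|_\infty$.

**(B2)** [18]. If $\|\theta\|_{\rm BMO}\le C$, the stochastic exponential of $\int\theta^\top dW$ is a martingale bounded in $L^q$ for some $q>1$. The BMO norms under $P$ and under the new measure are equivalent. The exponent $q$ and the constants depend only on $C$.

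## III. Problem Formulation

### A. Chance-Constrained SOC Problem

**Problem 1 (plan at a stopping time $\sigma$).** Given $\Delta\in(0,1)$, minimize
$$\mathbb E^v\Big[S+\tfrac12\int_\sigma^T|v|^2dt\,\Big|\,\mathcal F_\sigma\Big]\quad\text{subject to}\quad Q^v(F\mid\mathcal F_\sigma)\le\Delta .$$

For $\sigma=0$ this is the problem of [1]. Denote its value by $\mathcal C_\Delta$, and let $\mathcal C_0=\lim_{\Delta\downarrow0}\mathcal C_\Delta\in[0,\infty]$.

### B. Dual SOC Problem

For $\eta\in\mathbb R$, let $(Y^\eta,Z^\eta)$ be given by (B1) with $\xi=S+\eta\mathbb 1_F$. Define
$$v^\eta=-B^\top Z^\eta,\qquad Q^\eta=Q^{v^\eta},\qquad p^\eta_t=Q^\eta(F\mid\mathcal F_t),\qquad g_t(\eta)=Y^\eta_t-\eta\Delta .$$

**Lemma 1.**

(i) $Y_\sigma^\eta$ is the minimum of $\mathbb E^v[S+\eta\mathbb 1_F+\frac12\int_\sigma^T|v|^2dt\mid\mathcal F_\sigma]$, and $v^\eta$ is the unique minimizer on $[\sigma,T]$.

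(ii) For every $\eta'$, the process $\exp(Y^\eta-Y^{\eta'})$ is a $Q^\eta$-submartingale.

(iii) $Y$ and $p$ have versions jointly continuous in $(t,\eta)$, with $\partial_\eta Y=p$. The map $\eta\mapsto p^\eta_t$ is nonincreasing and $\frac14$-Lipschitz. It is constant if it takes the value $0$ or $1$.

(iv) Under Assumption 2,
$$Y_t^{\eta+s}-Y_t^\eta\le-\kappa\log\big(1-p_t^\eta+p_t^\eta e^{-s/\kappa}\big),\qquad s\in\mathbb R, \tag{2}$$
$$\operatorname{logit}p_t^{\eta+s}\le\operatorname{logit}p_t^\eta-s/\kappa,\qquad s\ge0. \tag{3}$$
Both are equalities if $\kappa=1$.

From time $\sigma$ on, these statements also hold for finite $\mathcal F_\sigma$-measurable multipliers.

*Proof.* Under $Q^v$,
$$dY^\eta=\tfrac12\big(|v-v^\eta|^2-|v|^2\big)dt+(Z^\eta)^\top dw .$$
Since $Y^\eta$ is bounded, localization gives (i).

Let $D=Y^{\eta+s}-Y^\eta$ and $\zeta=Z^{\eta+s}-Z^\eta$. Under $Q^\eta$,
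$$dD=\tfrac12|B^\top\zeta|^2dt+\zeta^\top dw,\qquad D_T=s\mathbb 1_F. \tag{4}$$
By Itô's formula, $D$ and $e^{-D}$ are bounded submartingales. Under Assumption 2, $e^{-D/\kappa}$ is a supermartingale. This proves (ii) and (2). Writing $p=p_t^\eta$, it also gives
$$sp-s^2/8\le-\log(1-p+pe^{-s})\le D_t\le sp, \tag{5}$$
where the first inequality is Hoeffding's lemma.

Exchanging $\eta$ and $\eta+s$ and adding gives $-s^2/4\le s(p^{\eta+s}_t-p_t^\eta)\le0$. These inequalities hold almost surely for all $t$ and all rational $\eta,s$. Extension by continuity gives (iii).

Expanding (2) to second order gives $\partial_\eta p\le-p(1-p)/\kappa$ almost everywhere, and hence (3). For $\kappa=1$, the bounds (2) and (5) coincide.

For a random multiplier, repeat the argument on $\{|\eta|\le n\}$. Comparison with rational multipliers through (5) identifies the resulting processes with the continuous versions evaluated at $\eta$. ∎

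Thus $g_\sigma$ is the dual function of Problem 1, and its derivative is $p_\sigma^\eta-\Delta$. Set
$$\eta^*_\sigma=\inf\{\eta\ge0:p^\eta_\sigma\le\Delta\}.$$
When finite, $\eta^*_\sigma$ maximizes $g_\sigma$ on $[0,\infty)$ and satisfies complementary slackness. By Lemma 1(i), $v^{\eta_\sigma^*}$ is then the unique solution of Problem 1, with value $g_\sigma(\eta^*_\sigma)$.

We assume from now on that $\eta_0:=\eta^*_0<\infty$. This holds if the initial problem is strictly feasible at finite cost. Under Assumption 2 it is equivalent to $P(F)<1$.

### C. Replanning

**Definition 1.** A *schedule* is a finite sequence of stopping times $0=\sigma_0\le\dots\le\sigma_N=T$. The *replanning policy* applies $v^{\eta_i}$ on $[\sigma_i,\sigma_{i+1})$. Here $\eta_i=\eta^*_{\sigma_i}$ if this is finite, and $\eta_i=\eta_{i-1}$ otherwise.

This policy is admissible, because each factor of its density has conditional mean one. We write $Q$ for its measure and $P_{\rm fail}=Q(F)$. We also write $\pi_t=p_t^0$ for the conditional risk of the unconstrained optimal policy.

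## IV. Main Results

We first treat arbitrary schedules, then fast periodic schedules, and finally the receding horizon.

### A. Risk Under an Arbitrary Schedule

**Theorem 1.** Suppose Assumption 1 holds and $\eta_0<\infty$.

(i) For every schedule,
$$P_{\rm fail}\le1-\exp\Big(-\frac{\mathcal C_0-\mathcal C_\Delta}{\lambda}\Big). \tag{6}$$

(ii) Under Assumption 2, $\mathcal C_0$ is finite and the right side of (6) is at most
$$1-(1-\Delta)^\kappa e^{-\Delta\eta_0/\lambda}\ \le\ \kappa\Delta\big(1+[\operatorname{logit}\pi_0-\operatorname{logit}\Delta]^+\big).$$

(iii) If $\kappa=1$ and $\eta_0>0$, the supremum of $P_{\rm fail}$ over schedules equals the right side of (6), which is $1-(1-\Delta)e^{-\Delta\eta_0/\lambda}$.

*Proof.* (i) Let $Y^\infty=\sup_\eta Y^\eta$. For $\eta\ge0$ put
$$L_t(\eta)=\exp\big(g_t(\eta)-Y_t^\infty\big)\in[0,1].$$
Between $\sigma_i$ and $\sigma_{i+1}$ the system follows $v^{\eta_i}$. Letting $\eta'\to\infty$ in Lemma 1(ii), bounded convergence gives
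$$\mathbb E^Q[L_{\sigma_{i+1}}(\eta_i)\mid\mathcal F_{\sigma_i}]\ge L_{\sigma_i}(\eta_i).$$
Replanning does not decrease the dual function, so $L_{\sigma_{i+1}}(\eta_{i+1})\ge L_{\sigma_{i+1}}(\eta_i)$. On $F$ we have $Y_T^\infty=\infty$, so $L_T\le\mathbb 1_{F^c}$. Hence
$$Q(F^c)\ge L_0(\eta_0)=\exp(\mathcal C_\Delta-Y_0^\infty).$$
Weak duality gives $Y_0^\eta-\eta\Delta'\le\mathcal C_{\Delta'}$ for all $\eta\ge0$ and $\Delta'>0$. Therefore $Y_0^\infty\le\mathcal C_0$.

(ii) By (3), a finite multiplier exists for every $\Delta'>0$. Thus $\mathcal C_{\Delta'}\le Y_0^\infty$, and $\mathcal C_0=Y_0^\infty$. Letting $s\to\infty$ in (2) gives
$$\mathcal C_0-\mathcal C_\Delta\le\eta_0\Delta-\kappa\log(1-\Delta).$$
Finally, $1-(1-\Delta)^\kappa e^{-\Delta\eta_0}\le\Delta(\kappa+\eta_0)$, and (3) gives $\eta_0\le\kappa[\operatorname{logit}\pi_0-\operatorname{logit}\Delta]^+$.

(iii) Here $\operatorname{logit}p^\eta_t=\operatorname{logit}\pi_t-\eta$. Fix $n$ and let $\delta=\eta_0/n$. For $i\le n$, let $\sigma_i$ be the first time at which $\operatorname{logit}\pi_t=\operatorname{logit}\pi_0-i\delta$, or $T$ if there is none. Put $\sigma_{n+1}=T$. Since $\pi$ is continuous and $\pi_T=\mathbb 1_F$, every safe path reaches all these levels before $T$.

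Suppose level $i<n$ has been reached. The martingale $p^{\eta_i}$ starts at $\Delta$. At $\sigma_{i+1}$ it equals either $1$ or the number $q$ with $\operatorname{logit}q=\operatorname{logit}\Delta-\delta$. The next level is therefore reached with probability
$$\frac{1-\Delta}{1-q}=1-\Delta+\Delta e^{-\delta}.$$
The last plan has risk $\Delta$. Consequently
$$Q(F^c)=(1-\Delta)\big(1-\Delta+\Delta e^{-\eta_0/n}\big)^n\longrightarrow(1-\Delta)e^{-\Delta\eta_0}.$$
Together with (i) and (ii), this proves (iii). ∎

**Remark 1.** After the first plan, the proof of (6) uses only $g_{\sigma_i}(\eta_i)\ge g_{\sigma_i}(\eta_{i-1})$. The derivative of $g$ is $1/(4\lambda)$-Lipschitz. Parts (i) and (ii) therefore remain valid if each later solve is replaced by finitely many warm-started steps of the dual ascent of [1], projected onto $\eta\ge0$, with exact gradients and step size at most $8\lambda$.

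### B. Fast Replanning

Let $Q_h$ be the closed-loop measure for the schedule $\sigma_i=ih\wedge T$. Define $\Gamma(r)=\int_0^r\Gamma'(y)\,dy$, where $\Gamma'(y)=1$ for $y\le\Delta$ and
$$\Gamma'(y)=\Big(\frac\Delta y\Big)^{2\Delta}\Big(\frac{1-\Delta}{1-y}\Big)^{2(1-\Delta)},\qquad\Delta<y<1 .$$
Note that $\Gamma(1)=\infty$ exactly when $\Delta\le1/2$.

**Theorem 2.** Suppose Assumption 2 holds and $P(F)<1$.

(i) If $\Delta\le1/(6\kappa)$, then $Q_h(F)\to0$ as $h\to0$.

(ii) If $\kappa=1$, then for every $\Delta\in(0,1)$ and $r\in(\pi_0,1)$,
$$\lim_{h\to0}Q_h\Big(\max_{t\le T}\pi_t\ge r\Big)=\frac{\Gamma(\pi_0)}{\Gamma(r)}. \tag{7}$$
In particular, $Q_h(F)\to0$ for every $\Delta\le1/2$.

(iii) Whenever $Q_h(F)\to0$, the lower limit of the closed-loop cost is at least $\mathcal C_0$.

*Proof.* (i) We build a supermartingale from the entire curve $s\mapsto p^s_t$. Fix $a>\eta_0$.

*Step 1: dynamics of the curve.* For $s\in[0,a]$, martingale representation under $Q^s$ gives
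$$dp^s=(z^s)^\top(dW-Bv^s\,dt).$$
The BMO norm of $z^s$ under $Q^s$ is at most one. By (B1) and (B2), its BMO norm under $P$ is bounded uniformly in $s$. Being the density of $\langle p^s,W\rangle$, it has a jointly measurable version [19].

Apply the stochastic Fubini theorem to $Y^\eta-Y^0=\int_0^\eta p^s\,ds$ and compare martingale parts. This gives
$$Z^\eta=Z^0+\int_0^\eta z^s\,ds,\qquad 0\le\eta\le a. \tag{8}$$
The same argument applies after $\sigma$ when $\eta$ is $\mathcal F_\sigma$-measurable. All the controls $v^\eta$ are thus dominated by $|Z^0|+\int_0^a|z^s|ds$, which has finite BMO norm.

*Step 2: stopping.* Define $\Delta'$ by $\Delta'/(1-\Delta')=o:=0.21/\kappa$. Since $\Delta/(1-\Delta)\le0.2/\kappa$, we have $\Delta'>\Delta$. Let $\eta(t)$ be the multiplier in use at time $t$, and set
$$\vartheta_1=\inf\{t:p_t^a\ge\Delta\}\wedge T,\qquad\vartheta_2=\inf\{t:p_t^{\eta(t)}\ge\Delta'\}\wedge T .$$
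Before $\vartheta_1$ we have $\eta(t)\le a$, and each plan starts with risk at most $\Delta$.

On $\{\vartheta_2<\vartheta_1\}$, some $p^s$ with $s\le a$ therefore moves by $\Delta'-\Delta$ within time $h$. By joint continuity, the $P$-probability of this event tends to zero. By Step 1 and (B2), the densities of $Q_h$ on $\mathcal F_{\vartheta_1}$ are bounded in $L^q(P)$ uniformly in $h$. Hence
$$Q_h(\vartheta_2<\vartheta_1)\to0. \tag{9}$$

*Step 3: a supermartingale.* Let $\Phi_t=\int_0^a\sqrt{p_t^s}\,ds$. If one $p^s$ reaches zero, they all do and remain there. By localization we may thus assume that $p^a$ is bounded away from zero.

For $t<\vartheta_1\wedge\vartheta_2$, write $\eta=\eta(t)$ and $\zeta^s=\int_\eta^sz^y\,dy$. By (8) and Itô's formula, the $Q_h$-drift of $\Phi$ is
$$\frac12\int_0^a(p^s)^{-1/2}(z^s)^\top BB^\top\zeta^s\,ds-\frac{\mathcal I}{8},\qquad \mathcal I=\int_0^a(p^s)^{-3/2}|z^s|^2ds .$$

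We have $(z^s)^\top BB^\top\zeta^s=\frac12\partial_s|B^\top\zeta^s|^2$ and $\zeta^\eta=0$. The weight $(p^s)^{-1/2}$ is positive and nondecreasing. Integration by parts shows that $[0,\eta]$ contributes a nonpositive amount to the first integral.

On $[\eta,a]$, inequality (3) gives $p^s\le oe^{-(s-\eta)/\kappa}$. By Cauchy–Schwarz, this interval contributes at most
$$\frac12\int_\eta^a\frac{|z^s|}{\sqrt{p^s}}ds\int_\eta^a|z^s|ds\le\frac{\mathcal I}2\Big(\int_\eta^a(p^s)^{1/2}ds\int_\eta^a(p^s)^{3/2}ds\Big)^{1/2}\le\frac{\kappa o}{\sqrt3}\mathcal I\le\frac{\mathcal I}8 .$$
So $\Phi$, stopped at $\vartheta_1\wedge\vartheta_2$, is a nonnegative supermartingale.

By (3), $\Phi_0\le\eta_0+2\kappa$. On $F\cap\{\vartheta_1\le\vartheta_2\}$ the stopped value is at least $a\sqrt\Delta$. With (9), we obtain
$$\limsup_{h\to0}Q_h(F)\le\frac{\eta_0+2\kappa}{a\sqrt\Delta}.$$
Letting $a\to\infty$ proves (i).

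(ii) Now $BB^\top=I$. By (4) and equality in (2), the density process of $Q^\eta$ with respect to $Q^0$ is proportional to $1-\pi_t+\pi_te^{-\eta}$. For $\eta=\eta^*_\sigma$, its ratio between times $t$ and $\sigma$ equals
$$1+\omega(\pi_\sigma)(\pi_t-\pi_\sigma),\qquad\omega(y)=-\frac{(y-\Delta)^+}{y(1-y)},\quad\omega(0)=0 .$$

Let $\vartheta$ be the first time at which $\pi=r$, capped at $T$. The density of $Q_h$ with respect to $Q^0$ on $\mathcal F_\vartheta$ is
$$\prod_i\Big[1+\omega(\pi_{\sigma_i\wedge\vartheta})\big(\pi_{\sigma_{i+1}\wedge\vartheta}-\pi_{\sigma_i\wedge\vartheta}\big)\Big].$$
The function $\omega$ is continuous on $[0,r]$, and $\pi$ is a bounded continuous $Q^0$-martingale. Expanding the logarithm to second order shows that this product converges in probability to the stochastic exponential of $\int_0^\vartheta\omega(\pi)\,d\pi$. The limit has mean one by (B2). By Scheffé's lemma, the convergence holds in $L^1$.

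Under the limit measure, $\pi$ has drift $\omega(\pi)\,d\langle\pi\rangle$. Since $\frac12\Gamma''+\omega\Gamma'=0$, the process $\Gamma(\pi_{t\wedge\vartheta})$ is a bounded martingale. As $\pi_\vartheta\in\{0,r\}$, formula (7) follows. Failure forces $\pi$ to reach every $r<1$, which gives the last claim.

(iii) For any $\Delta'>0$, the closed-loop policy is eventually feasible for tolerance $\Delta'$. Its cost is then at least $\mathcal C_{\Delta'}$. Let $\Delta'\downarrow0$. ∎

### C. Mean Time to Failure With a Receding Horizon

**Assumption 3.** The set $\mathcal X_s$ is bounded with smooth boundary. The data $f,G,\Sigma,R,V,\psi$ are independent of time and smooth on $\overline{\mathcal X_s}$. The matrices $A$ and $M$ are positive definite there.

Assumption 2 then holds on $\overline{\mathcal X_s}$ for some $\lambda$ and $\kappa$. The coefficients outside this set play no role.

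Let $J^\eta(x,t)$ be the value of the penalized problem in Lemma 1(i), started from $(x,t)$. Let $\eta^*(x)$ be the optimal multiplier from $(x,0)$. The Appendix shows that $\eta^*(x)$ is finite and that $J^\eta$ is smooth for $t<T$.

The *receding-horizon controller* measures $x_i=x(ih)$, solves the problem of horizon $T$ from $x_i$, and applies
$$u(t)=-R^{-1}G^\top\nabla J^{\eta^*(x_i)}(x(t),t-ih),\qquad ih\le t<(i+1)h .$$
It runs until the exit time $\tau$.

**Theorem 3.** Suppose Assumption 3 holds, and fix $T>0$, $x_0\in\mathcal X_s$ and $\Delta\in(0,1)$. For all sufficiently small $h$, with constants independent of $h$,
$$\mathbb E\,\tau\ \asymp\ I(h):=\int_{\sqrt h}^1r^{2\Delta-2}dr\ \asymp\ \begin{cases}h^{\Delta-1/2},&\Delta<1/2,\\ \log(1/h),&\Delta=1/2,\\ 1,&\Delta>1/2.\end{cases}$$

Let $d\le1$ be smooth on $\overline{\mathcal X_s}$, positive inside, and equal to the distance to the boundary near the boundary. Let $b^\eta=f-M\nabla J^\eta$ be the drift of a plan. The key estimate is the following lemma, proved in the Appendix.

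**Lemma 2.** Under Assumption 3, there are $\alpha\in(0,1)$ and $C$ with the following properties.

(a) For all $\eta\ge0$ and $t\le T/2$,
$$|b^\eta|\le C/d,\qquad|\nabla b^\eta|\le C/d^2,\qquad|\partial_tb^\eta|\le C/d^3 .$$

(b) If $r=d(x)$ is small and $\eta=\eta^*(x)$, then, uniformly in $x$,
$$\nabla d(x)^\top b^\eta(x,0)=|\nabla d(x)|_A^2\,\frac{1-\Delta+O(r^\alpha)}{r}.$$
Moreover, $|b^\eta|\le C/r$ within distance $4r$ of $x$ for $t\le T/2$.

Informally, (b) says that the distance to the boundary behaves like a Bessel process of dimension $3-2\Delta$. Such a process reaches zero exactly when $\Delta>1/2$. With period $h$, it suffices to reach distance $\sqrt h$.

*Proof of Theorem 3.* We stop the state at $\tau$. Put $\gamma=\alpha/2$ and
$$H_\pm(r)=\int_{r\vee\sqrt h}^1y^{2\Delta-2}\exp\Big(\pm\big[y^\gamma-(\sqrt h/y)^{1/2}\big]\Big)dy .$$
The exponential factor lies in $[e^{-1},e]$. Hence $0\le H_\pm\le eI(h)$, and $H_\pm$ is $eh^{\Delta-1}$-Lipschitz.

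*Step 1: one period near the boundary.* We claim that for $K$ large and $r_1$ small, both independent of $h$,
$$\pm\big(\mathbb E_xH_\pm(d(x_1))-H_\pm(r)\big)\le-ch\qquad\text{if }K\sqrt h\le r=d(x)\le r_1 . \tag{10}$$

Let $\vartheta$ be the exit time from the ball of radius $r/2$ around $x$, capped at $h$. In this ball the drift is at most $C/r$. For large $K$, the exponential martingale inequality gives
$$\Pr(\vartheta<h)\le Ce^{-cr^2/h}\le\tfrac12,\qquad\mathbb E\sup_{t\le\vartheta}|x(t)-x|\le C\sqrt h .$$

At a point $x'$ of the ball and a time $t\le h$, Lemma 2 gives
$$d\,\nabla d^\top b^\eta=(1-\Delta)|\nabla d|_A^2+O(\mathcal E),\qquad\mathcal E=r^\alpha+|x'-x|/r+h/r^2 .$$
The generator applied to $H_\pm(d)$ therefore equals
$$\frac{H_\pm'(d)}{d}\Big[\pm\tfrac12|\nabla d|_A^2\Big(\gamma d^\gamma+\tfrac12(\sqrt h/d)^{1/2}\Big)+O(\mathcal E)\Big].$$
Here $-H'_\pm(d)/d\asymp r^{2\Delta-3}$. Put $m=r^\gamma+(\sqrt h/r)^{1/2}$. Dynkin's formula yields
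$$\pm\big(\mathbb EH_\pm(d(x(\vartheta)))-H_\pm(r)\big)\le hr^{2\Delta-3}(-cm+Cm^2).$$

It remains to replace $x(\vartheta)$ by $x_1$. Since $|b^\eta|\le C/d$, Itô's formula gives $\mathbb E\,d(x_1)^2\le r^2+Ch$. By Cauchy–Schwarz, the replacement changes the expectation by at most
$$Ch^{\Delta-1}re^{-cr^2/h}\le C\,hr^{2\Delta-3}m\,(r^2/h)^{9/4-\Delta}e^{-cr^2/h}.$$
For large $K$ and small $r_1$, the term $-cm$ absorbs both errors. As $mr^{2\Delta-3}\ge1$, this proves (10).

Fix $K$ and $r_1$. Let $\iota$ be the first index with $d(x_\iota)<K\sqrt h$.

*Step 2: the lower bound.* On $\{d\ge r_1/2\}$, the drift and the $C^2$ norm of $H_+(d)$ are bounded uniformly in $\eta$ and $h$. A path starting in $\{d\ge r_1\}$ leaves that set within time $h$ with probability at most $Ce^{-c/h}$. Together with (10), this gives
$$\mathbb E_xH_+(d(x_1))-H_+(d(x))\le Ch\qquad\text{whenever }d(x)\ge K\sqrt h .$$
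Optional stopping gives, for small $h$,
$$Ch\,\mathbb E\iota\ge H_+(K\sqrt h)-H_+(d(x_0))\ge cI(h).$$
Since $h\iota\le\tau+h$, we obtain $\mathbb E\tau\ge cI(h)$.

*Step 3: the upper bound.* Fix a unit vector $\mathbf e$. Let $\varphi\ge0$ be smooth, zero on $\{d\le r_1/4\}$, and equal to $\exp(L\mathbf e^\top x)$ on $\{d\ge r_1/2\}$. By ellipticity and Lemma 2(a), we can fix $L$ so that the generator applied to $\varphi$ is at least $c$ on $\{d\ge r_1/2\}$. It is at least $-C$ everywhere. Both bounds are uniform in $\eta$.

The expected increment of $\varphi$ over one period is therefore always at least $-Ch$. For small $h$, it is at least $ch$ when $d(x)\ge r_1$. By (10), for a small fixed $\delta>0$ the function
$$\Psi=\big(H_-(d)-H_-(r_1)\big)^++\delta\varphi$$
has expected increment at least $ch$ whenever $d\ge K\sqrt h$. Since $0\le\Psi\le CI(h)$, we get $h\,\mathbb E\iota\le CI(h)$ from every initial state.

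Finally, suppose a period starts at $x$ with $0<r=d(x)<K\sqrt h$. Rescale space by $r$ and time by $r^2$. By Lemma 2(b), the rescaled drift is bounded within distance $4$ of the starting point.

A uniformly elliptic Itô process with bounded coefficients stays in a given tube around a given path with probability bounded below, uniformly over such processes [20, Theorem I.8.5]. Apply this to the outward normal segment of length $2$, traversed in time $K^{-2}$, with tube radius $1/2$. It follows that the system fails during this period with probability at least $c$.

By the Markov property, the number of such attempts before failure is dominated by a geometric variable. Hence $\mathbb E\tau\le CI(h)$. ∎

## V. Examples

Consider any matched system whose unconstrained optimal policy fails with probability $1/2$, and take $\Delta=0.01$. Boole's bound is vacuous after 100 plans. Theorem 1 shows that the worst risk over all schedules is exactly
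$$1-0.99\cdot99^{-0.01}\approx0.054 .$$
By Theorem 2, the risk under periodic replanning tends to zero with the period.

The input velocity model of [1] is matched, so Theorem 2 applies to it whatever the shape of the obstacle. With $\Delta=0.1$, the fast replanning controller is asymptotically risk free, and its cost is asymptotically at least $\mathcal C_0$. To retain the saving $\mathcal C_0-\mathcal C_\Delta$, one can keep the initial multiplier, as [1] does.

## VI. Conclusion

Under replanning, the tolerance $\Delta$ is no longer the failure probability. When noise and control authority are comparable, no schedule can inflate it by more than a logarithmic factor, and for small $\Delta$ fast periodic replanning drives the risk to zero. For smooth, uniformly elliptic, fully actuated systems, $\Delta$ determines the exponent of the mean time to failure, with a threshold at $1/2$.

Several questions remain open. We do not claim that $1/(6\kappa)$ is sharp. For a fixed final time and $\Delta>1/2$, formula (7) describes approaches to failure but gives no lower bound on $Q_h(F)$. We have no rate for degenerate noise, and we have not treated input constraints or sampling error.

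## Appendix: Boundary Layer of the HJB Equation

We prove Lemma 2. All constants are independent of $\eta\ge0$. Define
$$\mathcal N[J]=\partial_tJ+f^\top\nabla J+\tfrac12\operatorname{Tr}(A\nabla^2J)-\tfrac12|\nabla J|_M^2+V .$$

We use two classical local estimates [21, Chapters IV–V]. They apply to uniformly parabolic equations on a unit cylinder, or on its intersection with a smooth domain when the lateral data are constant. The bounds hold on the half cylinder.

**(E1)** For smooth coefficients and quadratic growth in the gradient, the derivatives of a solution are bounded in terms of its oscillation.

**(E2)** For a linear equation with smooth leading coefficients and bounded drift, the gradient is bounded by a constant times the sum of the suprema of the absolute values of the solution and the source.

Approximate $\psi$ boundedly and pointwise by smooth functions equal to $\eta$ near the boundary. The corresponding HJB problems have classical solutions [21, Chapter V], which are their value functions. These converge to $J=J^\eta$, because the optimal densities are uniformly integrable by (B1) and (B2). By (E1), $J$ is smooth on $\overline{\mathcal X_s}\times[0,T)$, solves $\mathcal N[J]=0$, and equals $\eta$ on the lateral boundary.

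### A. Barriers and Derivative Bounds

Let $\mu>0$ be smooth on $\overline{\mathcal X_s}$, constant along normals near the boundary, and equal to $|\nabla d|_A^2/|\nabla d|_M^2\in[1,\kappa]$ on the boundary. Put
$$\varepsilon=e^{-\eta/\mu},\qquad\rho=d+\varepsilon,\qquad\ell=\log(8/\rho),\qquad U=-\mu\log\rho .$$
Then $U=\eta$ on the boundary. Also $|\nabla\varepsilon|\le C\rho\ell$, $|\nabla^2\varepsilon|\le C$, and $|\nabla d|^2_A-\mu|\nabla d|_M^2=O(d)$. Differentiation gives $\nabla U=-\mu\nabla d/\rho+O(\ell)$ and
$$\mathcal N[U]=O(\ell/\rho),\qquad\mathcal N[U\pm\sqrt\rho]=\pm\tfrac38|\nabla d|_A^2\rho^{-3/2}+O(\ell/\rho).$$

Thus $U-\sqrt\rho+C(1+T-t)$ is a supersolution lying above the data. For a lower barrier, take a smooth $\chi(t)\in[0,1]$ with $\chi=1$ on $[0,3T/4]$, $\chi(T)=0$ and $|\chi'|\le C\sqrt\chi$. Then
$$\mathcal N[\chi(U+\sqrt\rho)]\ge-C\sqrt\chi\,\ell+\chi(c\rho^{-3/2}-C)\ge-C' .$$
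So $\chi(U+\sqrt\rho)-C(1+T-t)$ is a subsolution lying below the data. The usual verification argument gives
$$|J-U|\le C,\qquad t\le3T/4. \tag{11}$$

On a parabolic cylinder of radius $c\rho(x)$ around $x$, the function $\rho$ changes by a bounded factor, and $J$ has bounded oscillation. Rescaling and applying (E1) gives
$$|\partial_t^i\nabla^jJ|\le C\rho^{-2i-j},\qquad1\le2i+j\le3,\quad t\le T/2. \tag{12}$$
This proves part (a).

### B. Reduction to the Normal Direction

Let $\mathcal L=\partial_t+(b^\eta)^\top\nabla+\frac12\operatorname{Tr}(A\nabla^2)$. Then
$$\mathcal L(2J-U)=-|\nabla J-\tfrac12\nabla U|_M^2-\tfrac14|\nabla U|_M^2-\mathcal N[U]-V\le-c\rho^{-2}+C .$$
By (11) and Dynkin's formula, the diffusion with drift $b^\eta$ satisfies
$$\mathbb E_{x,t}\int_t^{\tau\wedge(T/2)}\rho^{-2}ds\le C\ell(x). \tag{13}$$

Let $\phi$ be $\partial_tJ$ or $X^\top\nabla J$, where $X$ is a smooth vector field tangent to the level sets of $d$ near the boundary. Then $\phi$ vanishes on the lateral boundary. Differentiating the HJB equation and using (12) gives $|\phi|+|\mathcal L\phi|\le C\rho^{-2}$.

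Multiply $\phi$ by a time cutoff equal to one on $[0,T/4]$ and zero at $T/2$. Dynkin's formula and (13) give $|\phi|\le C\ell$ for $t\le T/4$. Applying (E2) at scale $\rho$ then gives $|\nabla\phi|\le C\ell/\rho$ at $t=0$. Hence, at $t=0$,
$$|\partial_tJ|+|X^\top\nabla J|\le C\ell,\qquad|(\nabla^2J)X|\le C\ell/\rho. \tag{14}$$
Finitely many such fields span all the tangent spaces.

Fix a boundary point $y$ with inner normal $\nu$, and let $j(r)=J(y+r\nu,0)$. Along this normal, $\mu$ and $\varepsilon$ are constant. Freeze the coefficients at $y$. By (12) and (14), the HJB equation becomes
$$j''-(j')^2/\mu=O(\ell/\rho).$$
Put $\xi_\eta=e^{-j/\mu}$. By (11), $\xi_\eta\asymp r+\varepsilon$, so $|\xi_\eta''|\le C\log(8/r)$. With $\beta(\eta)=\xi_\eta'(0)$, integration gives
$$\xi_\eta'(r)=\beta(\eta)+O(r^{1/2}),\qquad\xi_\eta(r)=\varepsilon+\beta(\eta)r+O(r^{3/2}). \tag{15}$$

### C. Identification of the Multiplier

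Let $p(r,\eta)=\partial_\eta J^\eta(y+r\nu,0)$ be the risk of the plan. We have
$$1-Cr/\varepsilon\le p(r,\eta)\le C\Big(\frac{\varepsilon}{r+\varepsilon}\Big)^{1/\kappa}. \tag{16}$$
For the lower bound, use $p\ge J^{\eta+1}-J^\eta$, the boundary data and (12). For the upper bound, use (2) with $s=-\eta$ and $J^0\ge0$. This gives $p\le e^{(J-\eta)/\kappa}=(\varepsilon/\xi_\eta)^{\mu/\kappa}$. The inequality $p\le e^{(J-\eta)/\kappa}$ holds at every point, so (11) also shows that $\eta^*(x)<\infty$ for all $x\in\mathcal X_s$.

Now let $x=y+r\nu$ with $r$ small, and let $\eta=\eta^*(x)$. Since $p\le\Delta$, (16) gives $\varepsilon\le Cr$. Thus $\eta\ge1$ and $p=\Delta$. The upper bound in (16) then gives $r\le C\varepsilon$. So $\varepsilon\asymp r$.

Because $|\nabla\log\varepsilon|\le C\eta\le C\log(1/r)$, we have $\varepsilon\ge cr$ within distance $4r$ of $x$. With (12), this proves the last claim of (b).

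Let $\alpha=1/(8\kappa)$ and $|s|\le1$. At distance $\sqrt r$ along the normal, (16) gives $|J^{\eta+s}-J^\eta|\le Cr^{1/(2\kappa)}$. Evaluating (15) at that distance yields
$$|\beta(\eta+s)-\beta(\eta)|\le C\big(r^{1/(2\kappa)}+r^{1/2}+r^{1/4}\big)\le Cr^{2\alpha}.$$

Put $q=\varepsilon/\xi_\eta(r)$, which is bounded. Evaluating (15) at distance $r$ now gives
$$\frac{\xi_{\eta+s}(r)}{\xi_\eta(r)}=1-q+qe^{-s/\mu}+O(r^{2\alpha}).$$
For $s=\pm r^\alpha$, it follows that $J^{\eta+s}(x,0)-J^\eta(x,0)=qs+O(r^{2\alpha})$. By concavity in $\eta$, the two difference quotients enclose $p=\Delta$. Hence $q=\Delta+O(r^\alpha)$.

Finally, (15) gives
$$-\frac{rj'(r)}\mu=\frac{r\xi_\eta'(r)}{\xi_\eta(r)}=1-q+O(r^{1/2})=1-\Delta+O(r^\alpha).$$
By (14), $\nu^\top b^\eta(x,0)=-|\nu|_M^2\,j'(r)+O(\ell)$. Since $\mu|\nu|_M^2=|\nu|_A^2+O(r)$, this proves (b). ∎
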